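\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\Est}{\operatorname{Est}}

\title{High-Dimensional Sparse Fourier Algorithms for All Signals\\ with Nearly Optimal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing recovers every nearly $k$-sparse spectrum from one fixed sample set of size nearly linear in $k$, but its standard decoders visit all frequencies. We show that the same is possible in sublinear time. For every finite product $G$ of cyclic groups, we give a set of $k\log^{O(1)}|G|$ points and a deterministic decoder with the $\ell^2/\ell^1$ guarantee for all signals. The decoder uses $k^2\log^{O(1)}|G|$ arithmetic operations per bit of relative accuracy.

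For trigonometric polynomials in $d$ variables with bandwidth $N$ that can be sampled off the Nyquist grid, we reduce the number of samples to $dk\log^{O(1)}(kdN)$. Here the guarantee is $\ell^1/\ell^1$, and the runtime is polynomial in $k$, $d$, $\log N$ and the number of bits of accuracy. This sample count is optimal up to the logarithmic factor when $k\le N^{d/2}$. Both algorithms tolerate bounded noise. The sample sets are drawn at random once and are not explicit.
\end{abstract}

\section{INTRODUCTION}

A signal in $d$ variables with bandwidth $N$ has $N^d$ Fourier coefficients, which puts the FFT out of reach for even moderate $d$. When only $k$ coefficients are significant, sparse Fourier algorithms find them in time polynomial in $k$ and in the logarithm of the number of frequencies \cite{GL,GGIMS,AGS,HIKP}. Choi, Christlieb and Wang \cite{CCW} took this approach to dimensions in the hundreds and thousands. Their deterministic algorithm uses $\Theta(dk)$ samples and $\Theta(dk\log k)$ operations on average. The analysis assumes a noiseless random signal and excludes the configurations in which frequencies collide under every projection. They leave the worst case, noisy data and fully discrete data for future work. In this paper we ask whether about $dk$ fixed samples allow stable sublinear-time recovery of \emph{every} signal.

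Without a restriction on the runtime, the answer is known. A random set of $O(k\log^2k\,\log N^d)$ points has the restricted isometry property \cite{CT,RV,HR}, and then basis pursuit or CoSaMP \cite{NT} works for all signals simultaneously. These decoders take time at least $N^d$. Sublinear algorithms that work for all signals were given in one dimension in \cite{Iwen,LN} and in many dimensions in \cite{CIK,GIKV}. For exactly sparse grid data there are also the adaptive algorithms of \cite{KVZ,BKM}. The sample bounds of all these sublinear algorithms are at least quadratic in $k$. Prony's method needs only $2k$ samples, but it is unstable in the worst case.

Three earlier results come closest to ours. On $\Z_2^d$, Cheraghchi and Indyk \cite{CI} obtained an explicit algorithm with the $\ell^1/\ell^1$ guarantee and $k^{1+\alpha}d^{O(1/\alpha)}$ samples and runtime. The HHS algorithm \cite{GSTV} has the $\ell^2/\ell^1$ guarantee for all signals, with a number of measurements nearly linear in $k$ and runtime nearly quadratic in $k$, but its measurements are specially designed and are not Fourier samples. Recently Cheraghchi and Lyu \cite{CL} obtained $O(k\log k\log N^d)$ nonadaptive Fourier samples and sublinear runtime in every dimension, for $N$ a power of a fixed base. Their guarantee is $\ell^2/\ell^2$ and holds with constant probability for each fixed signal.

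We prove two theorems. Theorem \ref{t1} concerns fully discrete data on any grid $G=\Z_{N_1}\times\dots\times\Z_{N_d}$. One set of $k\log^{O(1)}|G|$ samples gives the $\ell^2/\ell^1$ guarantee for all signals, at a cost of $k^2\log^{O(1)}|G|$ operations per bit of relative accuracy. To our knowledge, this is the first sublinear algorithm for all signals whose sample count is within a polylogarithmic factor of $k$, even when $d=1$. Theorem \ref{t2} concerns the continuous setting of \cite{CCW}. There $dk\log^{O(1)}(kdN)$ samples give the $\ell^1/\ell^1$ guarantee for all signals in polynomial time. Thus the average-case sample count of \cite{CCW} can be achieved in the worst case, with bounded noise, up to logarithmic factors.

We do not match the nearly linear runtime of \cite{CCW}. Our sample sets are random, and we have no efficient way to certify a particular draw. The logarithmic exponents are large, and we make no claim of practical efficiency.

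The first algorithm searches a tree of frequency cells, as in \cite{GL,AGS}. It divides its samples between anchors and offsets at several scales, as in \cite{CL}, and its outer iteration follows \cite{GSTV,NT}. The new ingredient is a recursion that removes the interference which a worst-case signal can concentrate on fixed anchors. The second algorithm reduces the dimension by linear maps, as in \cite{CI}. The maps are the multiplicity-code expanders of Kalev and Ta-Shma \cite{KT}, which build on \cite{GUV}. We invert them by the power series method of \cite{Kop} and estimate coefficients by the median iteration of \cite{BIR}. We include proofs of the versions that we need.

\section{PRELIMINARIES}

\subsection{Review of Random Sampling}

For functions on a finite set $Z$, the norm $\|\cdot\|_2$ and the inner product refer to the uniform probability measure. For a list $Q$ of points of $Z$, we write $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$ for the corresponding averages over $Q$. Coefficient vectors carry the usual unnormalized norms. Throughout, $n$ is an integer larger than a suitable absolute constant $n_0$, and all implied constants are absolute.

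Our upper bounds use one external result, due to Haviv and Regev \cite[Theorem 3.1]{HR}. Let $U$ be a complex $J\times J$ matrix with entries of modulus at most one, where $J$ is sufficiently large, and let $\epsilon,\zeta>0$ be sufficiently small. For some $q=O(\epsilon^{-3}\zeta^{-1}\log J\log^2(1/\zeta))$, a list $Q$ of $q$ independent uniform row indices satisfies the following with probability $1-J^{-\Omega(1)}$. For every vector $z$, the function $g=Uz$ on the rows obeys
\begin{equation}\label{hr}
\big|\,\|g\|_Q^2-\|g\|_2^2\,\big|\le\epsilon\|g\|_2^2+\zeta\|z\|_1^2 .
\end{equation}

\begin{lemma}\label{lhr}
Let $\mathcal D$ be a family of functions of modulus one on $Z$, with $|Z|,|\mathcal D|\le2^{2n^2}$. Let $0<\epsilon\le1/2$ and $2^{-3n}\le\zeta\le1/2$. For some $q=O(\epsilon^{-3}\zeta^{-1}n^4)$, with probability at least $1-2^{-4n}$, a list of $q$ independent uniform points of $Z$ satisfies \eqref{hr} for every $g=\sum_{\phi\in\mathcal D}z_\phi\phi$.
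\end{lemma}

\begin{proof}
Take the matrix of values of $\mathcal D$. Repeat all rows equally often until their number $J$ lies between $2^{2n^2}$ and $2^{2n^2+1}$, and append zero columns to make it square. Apply the cited theorem after decreasing $\epsilon$ and $\zeta$ by a constant factor.
\end{proof}

\subsection{Problem Setting and Worst Case Scenario}\label{worst}

Write $e(x)=e^{2\pi ix}$. For $H=\Z_{N_1}\times\dots\times\Z_{N_r}$ with all $N_i\ge2$, put
\[
\chi_w(u)=e\Big(\sum_i w_iu_i/N_i\Big),\qquad h(H)=\sum_i\lceil\log_2N_i\rceil .
\]
In the \emph{discrete setting} the signal is $f=\sum_{w\in G}c_w\chi_w$ on a group $G$ of this form. In the \emph{continuous setting} it is
\begin{equation}\label{cont}
f(t)=\sum_{w\in\Omega}c_w\,e(w\cdot t),\qquad t\in[0,1)^d,\qquad \Omega=[-N/2,N/2)^d\cap\Z^d ,
\end{equation}
with $N\ge2$. The vector $c$ is arbitrary in both cases. We write $\sigma_k(c)$ for the $\ell^1$ norm of $c$ after its $k$ largest entries are removed. Each sample may have an arbitrary error of modulus at most $\eta$. The algorithms are not given $\eta$ or $\sigma_k(c)$. Runtime counts exact arithmetic operations, comparisons and evaluations of roots of unity.

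We describe the main difficulty informally. Normalize a signal so that $\|c\|_2\le1$ and $\|c\|_1\le\sqrt k$. A tree search estimates the energy in a cell of frequencies by evaluating that part of the signal at some number $A$ of \emph{anchors}. Each evaluation averages over about $k/A$ offsets from the anchor.

If the anchors are fixed, the part of the signal in a cell may vanish on them. This can be prevented by giving more anchors to cells with more frequencies. A more serious possibility is that it \emph{peaks} on them. A cell of negligible energy can have mean square of order $k/A$ on the anchors. The search has no reason to follow this cell, yet its leakage ruins the estimates for the other cells.

The $\ell^1$ bound, however, confines large peaks to a small number of cells. The peaks therefore form a sparser Fourier problem whose coefficients are functions of the anchor. We solve that problem recursively and subtract the answer. There will be $O(n^2)$ subproblems, where $n$ is of order $\log|G|$, and each will be smaller by a factor $n^4$. Their total cost is a convergent geometric series.

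\section{SUBLINEAR SPARSE FOURIER ALGORITHM ON A GRID}

Fix $G$ and $1\le k\le|G|$, and put $n=\max\{n_0,h(G)+1\}$.

\subsection{Signals with Anchors}

A \emph{frame} $\cF=(X,\Psi,H,K)$ consists of a finite set $X$, a family $\Psi$ of functions of modulus one on $X$ that contains an orthonormal basis of $L^2(X)$, a group $H$ as above, and a real number $K>0$. Its \emph{sparsity} is $B=\lfloor K/|X|\rfloor$. A signal on $\cF$ is any function on $X\times H$, written as
\[
S(x,u)=\sum_{w\in H}S_w(x)\chi_w(u).
\]
Its frequencies are the $w$ with $S_w\ne0$, and $P_CS$ denotes its part with frequencies in $C$. We have $\|S\|_2^2=\sum_w\|S_w\|_2^2$. Let $\|S_w\|_\Psi$ be the least $\ell^1$ norm of the coefficients in an expansion of $S_w$ in $\Psi$, and define
\[
\|S\|_1=\sum_w\|S_w\|_\Psi,\qquad \|S\|_{\cF}=\|S\|_2+K^{-1/2}\|S\|_1 .
\]
Clearly $\|S\|_2\le\|S\|_1$. If the frequencies of $S$ lie in $C$, expansion in the orthonormal basis gives
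\begin{equation}\label{cs}
\|S\|_1\le\sqrt{|X||C|}\,\|S\|_2 ,\qquad\text{so that}\quad \|S\|_\cF\le3\|S\|_2\ \text{ when }|C|\le2B .
\end{equation}

An \emph{$(\epsilon,\zeta)$-list} for $\cF$ is a list $Q$ in $X\times H$ such that every signal satisfies
\begin{equation}\label{list}
\big|\,\|S\|_Q^2-\|S\|_2^2\,\big|\le\epsilon\|S\|_2^2+\zeta\|S\|_1^2 .
\end{equation}
We draw such lists by Lemma \ref{lhr}, applied to the functions $\psi(x)\chi_w(u)$.

Every frame receives an \emph{estimation list} $Q$, with $\epsilon=n^{-6}/8$ and $\zeta=n^{-17}/(8K)$. From data $Y$ on $Q$ we compute
\[
\Est_w(Y)(x)=\frac{|X|}{|Q|}\sum_{u:\,(x,u)\in Q}Y(x,u)\overline{\chi_w(u)},\qquad
\Est_C(Y)=\sum_{w\in C}\Est_w(Y)\chi_w ,
\]
where points of $Q$ are counted with multiplicity.

\subsection{Windowed Projection}

Let $H=\Z_{N_1}\times\dots\times\Z_{N_r}$. A \emph{level} is a pair $(i,M)$ with $1\le i\le r$ and $M\in\{2,4,\dots,2^{\lceil\log_2N_i\rceil}\}$. Number the levels $j=1,\dots,h(H)$ in lexicographic order. At level $j=(i,M)$, a frequency $w$, written with $0\le w_i<N_i$, has the label
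\[
\big(w_1,\dots,w_{i-1},\lfloor Mw_i/N_i\rfloor\big)\in H_j:=\Z_{N_1}\times\dots\times\Z_{N_{i-1}}\times\Z_M .
\]
A nonempty set consisting of all frequencies with a given label is a \emph{cell}, and we identify it with its label. Level $0$ has the single cell $H$. Each cell splits into at most two cells at the next level, and the cells of the last level are single frequencies. Note that $h(H_j)\le h(H)$.

Given anchors $(x_a,t_a)\in X\times H$, $1\le a\le A$, the \emph{projection} of $S$ at level $j$ is
\begin{equation}\label{proj}
S'(a,(u_1,\dots,u_{i-1},v))=\Big(1-\frac{2|v|}M\Big)\,S\big(x_a,\ t_a+(u_1,\dots,u_{i-1},v,0,\dots,0)\big).
\end{equation}
Here $v\in\Z_M$ is represented in $(-M/2,M/2]$. One sample of $S'$ costs one sample of $S$, and the noise does not increase.

The Fourier transform of the window is the Fej\'er kernel
\[
\gamma(\theta)=\frac1M\sum_{|v|<M/2}\Big(1-\frac{2|v|}M\Big)e(\theta v)=\frac2{M^2}\Big(\frac{\sin(\pi M\theta/2)}{\sin\pi\theta}\Big)^2 .
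\]
For $\nu\in H_j$, put $\gamma_\nu(w)=\gamma(w_i/N_i-\nu_i/M)$ if $w$ and $\nu$ agree in their first $i-1$ coordinates, and $\gamma_\nu(w)=0$ otherwise. The Fourier coefficients of $S'$ on $H_j$ are then
\begin{equation}\label{coef}
S'_\nu(a)=S^{\nu}(x_a,t_a),\qquad\text{where}\quad S^{\nu}=\sum_w\gamma_\nu(w)S_w\chi_w .
\end{equation}
The weights satisfy
\begin{equation}\label{weights}
\gamma_\nu(w)\ge0,\qquad\sum_{\nu\in H_j}\gamma_\nu(w)=1,\qquad\gamma_\nu(w)\ge\tfrac15\ \text{ if $w$ lies in the cell }\nu .
\end{equation}
The second property is Fourier inversion at $v=0$. The third holds because $\gamma(\theta)\ge2/\pi^2$ for $0\le\theta\le1/M$.

\subsection{The Sample Set and the Algorithm}

We build a tree of frames. The root has $|X|=1$, $\Psi=\{1\}$, $H=G$ and $K=2k$. A frame with $B=0$ is a leaf. For any other frame, a \emph{scale} is a power of two $b$ with $1\le b\le10^4B$. Put
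\[
\lambda=2304\,n,\qquad \zeta_b=\frac{b}{200\lambda^2K}.
\]
For each level $j\ge1$ and scale $b$, draw a $(1/2,\zeta_b)$-list of anchors $(x_a,t_a)_{a\le A}$. By Lemma \ref{lhr}, its length satisfies
\begin{equation}\label{anch}
\zeta_bA=O(n^4),\qquad\text{that is,}\qquad bA=O(n^6K).
\end{equation}
The corresponding child is
\[
\cF_{j,b}=(\{1,\dots,A\},\ \Psi',\ H_j,\ K/n^4).
\]
The family $\Psi'$ consists of the characters of $\Z_A$ and of all functions $a\mapsto\psi(x_a)\chi_w(t_a)$ with $\psi\in\Psi$ and $w\in H$. These families are used only in the analysis.

The \emph{sample set} of a frame consists of its estimation list and of the points needed to evaluate \eqref{proj} on the sample sets of its children. The sample set of the root is a subset of $G$ that does not depend on the signal.

In Algorithm \ref{a1}, a signal passed as an argument stands for its noisy values on the sample set. Approximations are stored by their coefficients and are subtracted from these values. Ties are broken in a fixed order. If fewer items are available than are to be kept, all are kept.

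\begin{algorithm}[ht]
\caption{Recovery on a frame $\cF$}\label{a1}
\begin{algorithmic}[1]
\Procedure{Recover}{$\cF,R,L$}
\State $\widetilde R\gets0$; if $B=0$, return $\widetilde R$
\For{$L$ iterations}
\State $\Lambda\gets\textsc{Locate}(\cF,R-\widetilde R)$
\State $V\gets\widetilde R+\Est_\Lambda(R-\widetilde R)$
\State $\widetilde R\gets$ the $B$ terms of $V$ with largest $\|V_w\|_2$
\EndFor
\State return $\widetilde R$
\EndProcedure
\Procedure{Locate}{$\cF,S$}
\State $\Lambda_{0,b}\gets\{H\}$ for every scale $b$
\For{$j=1,\dots,h(H)$ and every scale $b$}
\State $S'\gets$ the projection of $S$ to $\cF_{j,b}$
\State $\widetilde S'\gets\textsc{Recover}(\cF_{j,b},S',n)$
\State $\mathcal C\gets$ the cells of level $j$ contained in a cell of $\bigcup_{b'\le b}\Lambda_{j-1,b'}$
\State $Z_\nu\gets\widetilde S'_\nu+\Est_\nu(S'-\widetilde S')$ for $\nu\in\mathcal C$, using the estimation list of $\cF_{j,b}$
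\State $\Lambda_{j,b}\gets$ the $5000b$ cells of $\mathcal C$ with largest $\|Z_\nu\|_2$
\EndFor
\State return the frequencies in $\bigcup_b\Lambda_{h(H),b}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{TILTING METHOD FOR HIGH DIMENSIONAL ALGORITHM}

The number of samples in Algorithm \ref{a1} is polynomial in the dimension. In the continuous setting \eqref{cont} we make it nearly linear, by running that algorithm on a family of tilted grids of logarithmic dimension.

Let $m$ be the least positive integer with $2^m>100kdm$, and put $D=32md+1$. Choose a prime $p$ with $\max\{N,D\}<p\le2\max\{N,D\}$. Reduction modulo $p$ embeds $\Omega$ in $\F_p^d$. For $w\in\F_p^d$ and $y\in\{0,\dots,D-1\}$, define
\[
q_w(T)=\sum_{i=1}^dw_iT^{i-1},\qquad \pi_y(w)=\big(q_w(y),q_w'(y),\dots,q_w^{(m-1)}(y)\big)\in\F_p^m .
\]
The \emph{tilt} $\pi_y$ is linear. Let $\Pi_y$ be an integer matrix that represents it. For a coefficient vector $z$, put $z^y_\xi=\sum_{w:\,\pi_y(w)=\xi}z_w$. Then
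\[
f_y(u):=f\big(\Pi_y^{\mathsf T}u/p \bmod 1\big),\qquad u\in\Z_p^m,
\]
is a discrete signal with coefficient vector $c^y$. Every coordinate of a sample point is a multiple of $1/p$, so the shifts of size $N^{-d}$ required by full unwrapping \cite{CCW} do not occur.

Algorithm \ref{a2} recovers each $c^y$ approximately and then combines the answers. Medians are taken separately in the real and imaginary parts. Lemma \ref{lreg} shows how to find all nonzero medians without scanning $\Omega$. This is the registration problem of \cite{CCW}.

\begin{algorithm}[ht]
\caption{Recovery from tilted grids}\label{a2}
\begin{algorithmic}[1]
\State $L'\gets L+\lceil\log_2(57\sqrt k)\rceil$
\State for each $y$, run Algorithm \ref{a1} on $f_y$ with $L'$ iterations, and call the result $\widetilde c^{\,y}$
\State $z\gets0$
\For{$L'$ iterations}
\State $v^y\gets\widetilde c^{\,y}-z^y$ for each $y$
\State find the nonzero entries of $s_w=\operatorname{median}_y\,v^y_{\pi_y(w)}$, $w\in\Omega$
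\State $z\gets$ the $k$ largest entries of $z+s$
\EndFor
\State return $z$
\end{algorithmic}
\end{algorithm}

\section{ANALYSIS}

\subsection{Sampling and Runtime Complexity on a Grid}

\begin{lemma}\label{lcost}
With probability at least $1-2^{-n}$, all lists in the tree satisfy \eqref{list}. The sample set of the root has $O(kn^{39})$ points, and \textsc{Recover} at the root uses $Lk^2n^{O(1)}$ operations for $L\ge1$.
\end{lemma}

\begin{proof}
At depth $l$ we have $K=2k/n^{4l}$, and a frame with children has $K\ge1$. Hence $n^{-4}\le K\le2^n$ throughout the tree, and the depth is at most $n/2$. A frame has at most $n$ levels and $2n$ scales, so at most $2n^2$ children.

By \eqref{anch}, $|\Psi'|\le2^n|\Psi|+A\le2^{2n}|\Psi|$. Thus $|X|\le|\Psi|\le2^{n^2}$ and $|H|\le2^n$ in every frame. All our values of $\zeta$ lie in $[2^{-3n},1/2]$. So Lemma \ref{lhr} applies to each draw, conditionally on the earlier ones. There are at most $(2n^2)^l\le n^{4l}\le2kn^4$ frames at any depth $l$ that occurs, and hence at most $2^{2n}$ frames in all. Each accounts for at most two draws. A union bound proves the first claim.

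An estimation list has $O(n^{39}K)$ points. The total number of samples is therefore
\[
\sum_{l\ge0}(2n^2)^l\,O(n^{39}k/n^{4l})=O(kn^{39}).
\]
In the same way, the sample set of any frame has $O(n^{39}K)$ points.

One iteration of \textsc{Recover} evaluates or estimates $Kn^{O(1)}$ terms on at most that many points. It also makes at most $2n^2$ recursive calls of $n$ iterations each. Its cost $I(K)$ thus satisfies $I(K)\le K^2n^{O(1)}+2n^3I(K/n^4)$, which gives $I(K)\le K^2n^{O(1)}$.
\end{proof}

From now on we assume that all lists satisfy \eqref{list}. The rest of the analysis is deterministic.

\subsection{Accuracy on a Grid}

\begin{lemma}\label{lest}
Let $Y$ be data for $S$ on the estimation list of $\cF$, with errors at most $\eta$. For every set $C$ with $|X||C|\le n^{11}K$,
\[
\|\Est_C(Y)-P_CS\|_2\le n^{-6}\|S\|_\cF+2\eta .
\]
\end{lemma}

\begin{proof}
Let $V$ have its frequencies in $C$ and satisfy $\|V\|_2=1$. The definition of the estimator gives $\langle\Est_C(Y),V\rangle=\langle Y,V\rangle_Q$. By \eqref{cs}, $\|V\|_1^2\le n^{11}K$. Hence $\|V\|_Q\le2$ by \eqref{list}, and the noise contributes at most $2\eta$.

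For the remaining part we may assume $\|S\|_\cF=1$. Each of the four signals $S+i^lV$ has $\|\cdot\|_2^2\le4$ and $\|\cdot\|_1^2\le4n^{11}K$. So \eqref{list} changes its squared norm by at most $4\epsilon+4\zeta n^{11}K=n^{-6}$. Polarization gives $|\langle S,V\rangle_Q-\langle S,V\rangle|\le n^{-6}$. Now take the supremum over $V$.
\end{proof}

Put $\kappa=6000n$.

\begin{proposition}\label{prop}
Let $R=R_0+R_1$ be a signal on a frame $\cF$ of the tree, where $R_0$ has at most $B$ frequencies. From data with errors at most $\eta$, $\textsc{Recover}(\cF,R,L)$ returns a signal $\widetilde R$ with at most $B$ frequencies such that
\[
\|R_0-\widetilde R\|_2\le2^{-L}\|R_0\|_2+5\|R_1\|_\cF+\kappa\eta .
\]
\end{proposition}

We prove this by induction from the leaves. The next lemma is the main step.

\begin{lemma}\label{lloc}
Suppose that $B\ge1$ and that Proposition \ref{prop} holds for the children of $\cF$. Let $\Lambda$ be the output of $\textsc{Locate}(\cF,S)$ on data with errors at most $\eta$, and let $\tau\ge\max\{\|S\|_\cF,\kappa\eta\}$. Then every $W\subset H$ with $|W|\le2B$ satisfies
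\[
\|P_{W\setminus\Lambda}S\|_2\le\tau/24 .
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial, so by homogeneity let $\tau=1$. In Steps 1 to 3, fix a level $j$ and a scale $b$. For $\nu\in H_j$, define
\[
E_\nu=\sum_{w\text{ with label }\nu}\|S_w\|_2^2,\qquad E_\nu^*=\|S^\nu\|_2^2,\qquad \mu_\nu=\|S^\nu\|_1 .
\]
From \eqref{weights} we obtain
\begin{equation}\label{sums}
\sum_\nu E_\nu\le1,\qquad \sum_\nu E^*_\nu\le1,\qquad\sum_\nu\mu_\nu\le\sqrt K,\qquad E_\nu^*\ge E_\nu/25 .
\end{equation}
Let $S'$ be the projection of $S$ to $\cF'=\cF_{j,b}$. By \eqref{coef} and the definition of $\Psi'$, we have $\|S'_\nu\|_{\Psi'}\le\mu_\nu$. Applying \eqref{list} to $S^\nu$ and the anchors gives
\begin{equation}\label{two}
\tfrac12E_\nu^*-\zeta_b\mu_\nu^2\ \le\ \|S'_\nu\|_2^2\ \le\ \tfrac32E_\nu^*+\zeta_b\mu_\nu^2 .
\end{equation}

\emph{Step 1: the recursive call removes the peaks.} The child has parameter $K'=K/n^4$ and sparsity $B'=\lfloor K'/A\rfloor$. Write $S'=S'_0+S'_1$, where $S_0'$ consists of the $B'$ terms with largest $\mu_\nu$. Every remaining $\nu$ has $\mu_\nu\le\sqrt K/(B'+1)$. Since $B'+1>K'/A$, it follows from \eqref{two} and \eqref{anch} that
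\[
\|S'_1\|_2^2\le\frac32+\frac{\zeta_bK}{B'+1}\le\frac32+n^4\zeta_bA=O(n^8).
\]
Also $\|S'_1\|_1\le\sqrt K=n^2\sqrt{K'}$. Hence $\|S'_1\|_{\cF'}=O(n^4)$.

We have $\|S'_0\|_2\le\|S'\|_1\le\sqrt K\le2^n$ and $\kappa\eta\le1$. Proposition \ref{prop} for the child therefore gives $\|S'_0-\widetilde S'\|_2=O(n^4)$. This difference has at most $2B'$ frequencies, so \eqref{cs} yields
\[
\|S'-\widetilde S'\|_{\cF'}=O(n^4).
\]
Now let $C\subset H_j$ have at most $5000b$ elements. By \eqref{anch}, $A|C|=O(n^{10}K')\le n^{11}K'$. Apply Lemma \ref{lest} to $S'-\widetilde S'$, regarding $Z_\nu$ as defined for all $\nu$ by its formula in Algorithm \ref{a1}. For $n\ge n_0$ this gives
\begin{equation}\label{err}
\Big(\sum_{\nu\in C}\|Z_\nu-S'_\nu\|_2^2\Big)^{1/2}\le O(n^{-2})+\frac2\kappa\le\beta:=\frac1{1440n}.
\end{equation}

\emph{Step 2: exceptional cells have little energy.} For a cell with $E_\nu>0$, let $b(\nu)$ be the power of two with $1\le b(\nu)E_\nu<2$. Call a cell \emph{diffuse} if $\mu_\nu>\lambda\sqrt K\,E_\nu$. By \eqref{sums}, the diffuse cells of level $j$ have total energy at most $1/\lambda$.

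Call a cell with $b(\nu)=b$ \emph{spoiled} if $\|Z_\nu-S'_\nu\|_2>1/(20\sqrt b)$. At most $b$ cells have $b(\nu)=b$, so \eqref{err} applies to them. It shows that at most $400b\beta^2$ are spoiled. Each has energy below $2/b$, so their total energy is at most $800\beta^2$.

\emph{Step 3: the other cells are kept.} Let $\nu\in\mathcal C$ have $b(\nu)=b$ and be neither diffuse nor spoiled. Then $\zeta_b\mu_\nu^2\le bE_\nu^2/200\le E_\nu/100$. By \eqref{two} and \eqref{sums},
\[
\|S'_\nu\|_2^2\ge\frac{E_\nu}{50}-\frac{E_\nu}{100}\ge\frac1{100b},\qquad\text{and so}\qquad\|Z_\nu\|_2\ge\frac1{20\sqrt b}.
\]
Suppose that $\nu\notin\Lambda_{j,b}$. Then $\Lambda_{j,b}$ consists of $5000b$ cells $\rho$ with $\|Z_\rho\|_2\ge1/(20\sqrt b)$. By \eqref{err}, at most $1600b\beta^2\le b$ of them have $\|Z_\rho-S'_\rho\|_2>1/(40\sqrt b)$. Each of the others has $\|S'_\rho\|_2^2\ge1/(1600b)$. By \eqref{two}, it therefore satisfies
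\[
E_\rho^*\ge\frac1{4800b}\qquad\text{or}\qquad\mu_\rho\ge\frac{\lambda\sqrt K}{4b}.
\]
By \eqref{sums}, at most $4800b+4b/\lambda\le4801b$ cells do so. This accounts for at most $4802b$ cells, a contradiction. Hence $\nu\in\Lambda_{j,b}$.

\emph{Step 4: following a frequency through the levels.} The frequencies $w\in W$ with $\|S_w\|_2^2<1/(4608B)$ have total energy at most $1/2304$. Let $w$ be any other frequency in $W$, and let $\nu_0\supset\nu_1\supset\cdots$ be the cells that contain it. The numbers $b(\nu_j)$ are nondecreasing and less than $9216B$, so they are scales.

Suppose that no $\nu_j$ with $j\ge1$ is diffuse or spoiled. If $\nu_{j-1}\in\Lambda_{j-1,b(\nu_{j-1})}$, then $\nu_j$ is a candidate at scale $b(\nu_j)$, and Step 3 shows that it is kept. By induction on $j$, $w\in\Lambda$. Summing the bounds of Step 2 over at most $n$ levels and $2n$ scales, we conclude that
\[
\|P_{W\setminus\Lambda}S\|_2^2\le\frac1{2304}+\frac n\lambda+1600n^2\beta^2=\frac1{2304}+\frac1{2304}+\frac1{1296}<\frac1{24^2}.\qedhere
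\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
At a leaf, $R_0=\widetilde R=0$. For any other frame, assume the proposition for its children and consider one iteration. Put $\Delta=R_0-\widetilde R$, and let $W$ be its set of frequencies, so that $|W|\le2B$. The residual is $S=\Delta+R_1$. By \eqref{cs}, Lemma \ref{lloc} applies with
\[
\tau=3\|\Delta\|_2+\|R_1\|_\cF+\kappa\eta .
\]
The list $\Lambda$ has $O(B)$ elements, so Lemma \ref{lest} applies to it. Thus $V=\widetilde R+P_\Lambda S+\mathcal E$ with $\|\mathcal E\|_2\le\tau/24+2\eta$. Consequently
\[
R_0-V=P_{W\setminus\Lambda}S-P_{W\cup\Lambda}R_1-\mathcal E,\qquad \|R_0-V\|_2\le\frac\tau{12}+\|R_1\|_2+2\eta .
\]
The new $\widetilde R$ is at least as close to $V$ as $R_0$ is. So the new error is at most $2\|R_0-V\|_2$, which is at most
\[
\frac12\|\Delta\|_2+\frac{13}6\|R_1\|_\cF+\Big(\frac\kappa6+4\Big)\eta .
\]
Iterating proves the claim, because $13/3\le5$ and $\kappa/3+8\le\kappa$.
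\end{proof}

\begin{theorem}\label{t1}
Let $G=\Z_{N_1}\times\dots\times\Z_{N_d}$ with all $N_i\ge2$, and let $1\le k\le|G|$. The construction of Section 3 gives a set of $O(k\log^{O(1)}|G|)$ points which, with probability at least $1-1/(2|G|)$, has the following property. For every $f=\sum_wc_w\chi_w$, all sample errors of modulus at most $\eta$, and every integer $L\ge1$, Algorithm \ref{a1} returns a $2k$-sparse vector $\widetilde c$ with
\[
\|c-\widetilde c\,\|_2\le\frac{11\,\sigma_k(c)}{\sqrt k}+O(\eta\log|G|)+2^{-L}\|c\|_2 .
\]
Once the lists are drawn, the algorithm is deterministic and uses $O(Lk^2\log^{O(1)}|G|)$ operations.
\end{theorem}

\begin{proof}
We have $n=O(\log|G|)$ and $2^n\ge2|G|$, so Lemma \ref{lcost} gives the probability and the costs. At the root $B=K=2k$. Let $R_0$ consist of the $2k$ largest terms of $f$, and let $R_1=f-R_0$. The coefficients of $R_1$ have modulus at most $\sigma_k(c)/k$, and $\|R_1\|_1\le\sigma_k(c)$. Hence $\|R_1\|_2\le\sigma_k(c)/\sqrt k$ and $\|R_1\|_\cF\le2\sigma_k(c)/\sqrt k$. Apply Proposition \ref{prop} and add $\|R_1\|_2$.
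\end{proof}

\subsection{Collisions and Registration for the Tilting Method}

For a multilinear polynomial $\Phi\in\F_p[Z_0,\dots,Z_{m-1}]$, write
\[
\Phi[w]=\Phi(q_w,q_w',\dots,q_w^{(m-1)})\in\F_p[T].
\]
This polynomial has degree less than $md$, and its value at $y$ is $\Phi(\pi_y(w))$. If $\Phi$ is nonconstant and $Z_j$ is its variable of highest index, put $\partial\Phi=\partial\Phi/\partial Z_j$. Then $\partial\Phi$ is nonzero and involves only $Z_0,\dots,Z_{j-1}$. The next three lemmas are multilinear versions of arguments in \cite{KT,Kop}.

\begin{lemma}\label{lode}
If $\partial\Phi(\xi)\ne0$, then for each $y$ there is at most one $w\in\F_p^d$ with $\Phi[w]=0$ and $\pi_y(w)=\xi$. It can be found in time polynomial in $2^m$, $d$ and $\log p$.
\end{lemma}

\begin{proof}
Write $q_w=\sum_{l<d}\alpha_l(T-y)^l$. Since $p>d$, the vector $\xi$ determines $\alpha_l$ for $l<\min\{m,d\}$. For $m\le l<d$, the coefficient of $(T-y)^{l-j}$ in $\Phi[w]$ is
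\[
\partial\Phi(\xi)\,\frac{l!}{(l-j)!}\,\alpha_l
\]
plus a polynomial in $\alpha_0,\dots,\alpha_{l-1}$. The factor multiplying $\alpha_l$ is nonzero. So the equation $\Phi[w]=0$ determines the remaining coefficients one at a time, and the resulting candidate can be checked.
\end{proof}

\begin{lemma}\label{lpeel}
Every nonempty $W\subset\F_p^d$ with $|W|\le3k$ contains a $w$ such that $\pi_y(w)\in\pi_y(W\setminus\{w\})$ for fewer than $md$ values of $y$.
\end{lemma}

\begin{proof}
Requiring $\Phi[w]=0$ for all $w\in W$ imposes at most $3kmd<2^m$ linear conditions on $\Phi$. So there is a nonzero solution, and it cannot be constant. Choose one whose highest variable has the least possible index. By minimality, $\partial\Phi[w]\ne0$ for some $w\in W$. If $y$ is not a root of $\partial\Phi[w]$, Lemma \ref{lode} shows that no other element of $W$ has the same image under $\pi_y$.
\end{proof}

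\begin{lemma}\label{lreg}
Given sets $\Xi_y\subset\F_p^m$ with $|\Xi_y|\le3k$, one can list all $w$ such that $\pi_y(w)\in\Xi_y$ for more than $D/2$ values of $y$, in time polynomial in $k$, $d$ and $\log p$.
\end{lemma}

\begin{proof}
Since $3kD<2^m=O(kdm)$, Gaussian elimination finds a nonzero multilinear $\Phi$ that vanishes on $\bigcup_y\Xi_y$. Let $w$ be as in the statement. Then $\Phi[w]$ has more than $md$ roots, so $\Phi[w]=0$.

The sequence $\Phi,\partial\Phi,\partial^2\Phi,\dots$ reaches a nonzero constant in at most $m$ steps. Hence $\partial^l\Phi[w]=0$ and $\partial^{l+1}\Phi[w]\ne0$ for some $l$. Some $y$ with $\pi_y(w)\in\Xi_y$ is not a root of $\partial^{l+1}\Phi[w]$. We therefore find $w$ by applying Lemma \ref{lode} to $\partial^l\Phi$ for every triple $(l,y,\xi)$ with $\xi\in\Xi_y$ and $\partial^{l+1}\Phi(\xi)\ne0$. There are at most $3kDm$ such triples.
\end{proof}

\begin{theorem}\label{t2}
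Let $N\ge2$ and $1\le k\le N^d$. There is a set of $O(dk\log^{O(1)}(kdN))$ points in $[0,1)^d$ with the following property. For every signal \eqref{cont}, all sample errors of modulus at most $\eta$, and every integer $L\ge1$, Algorithm \ref{a2} returns a $k$-sparse vector $z$ with
\[
\|c-z\|_1\le673\,\sigma_k(c)+O\big(\eta\sqrt k\log^2(kdN)\big)+2^{-L}\|c\|_1 .
\]
Given $p$ and the lists for $\Z_p^m$, the algorithm is deterministic and runs in time polynomial in $k$, $d$, $\log N$ and $L$.
\end{theorem}

\begin{proof}
Fix a sample set for $\Z_p^m$ that satisfies Theorem \ref{t1}, and use it for all $D$ tilts. Since $m=O(\log(2kd))$ and $\log(p^m)=O(\log^2(kdN))$, the sample count follows.

Each $v^y$ has at most $3k$ nonzero entries. If $s_w\ne0$, then $\pi_y(w)$ lies in the support of $v^y$ for more than half of the $y$. So Lemma \ref{lreg} gives the runtime.

Let $a$ consist of the $k$ largest entries of $c$. The map $c\mapsto c^y$ increases neither the sparsity nor the $\ell^1$ norm. Hence $\sigma_k(c^y)\le\|c^y-a^y\|_1\le\sigma_k(c)$. The vector $a^y-\widetilde c^{\,y}$ is $3k$-sparse, so Theorem \ref{t1} gives
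\begin{align*}
\|a^y-\widetilde c^{\,y}\|_1&\le\sigma_k(c)+\sqrt{3k}\,\|c^y-\widetilde c^{\,y}\|_2\\
&\le E:=21\sigma_k(c)+O\big(\eta\sqrt k\log^2(kdN)\big)+\sqrt{3k}\,2^{-L'}\|c\|_1 .
\end{align*}

Consider one iteration, which replaces $z$ by $z^+$. Put $r=a-z$, so that $\|v^y-r^y\|_1\le E$. Let $W$ be the union of the supports of $a$, $z$ and $z^+$, which has at most $3k$ elements. Order $W$ by repeatedly removing the element given by Lemma \ref{lpeel}. Say that $w$ \emph{owns} $y$ if no later element has the same image under $\pi_y$. Each $w$ fails to own at most $md\le D/32$ values of $y$.

Distinct owners of the same $y$ have distinct images under $\pi_y$. Therefore
\[
\sum_{w\in W}\ \sum_{y\text{ owned by }w}\big|v^y_{\pi_y(w)}-r_w\big|
\le\sum_y\Big(E+\sum_{w\in W\text{ not owning }y}|r_w|\Big)\le DE+\frac D{32}\|r\|_1 .
\]
For at least $D/2$ values of $y$, the real part of $v^y_{\pi_y(w)}-r_w$ is at least as large in modulus as that of $s_w-r_w$. The frequency $w$ owns at least $D/4$ of these values. The same holds for imaginary parts. It follows that
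\[
\sum_{w\in W}|s_w-r_w|\le8E+\frac14\|r\|_1 .
\]
The vector $z^+$ is a best $k$-term approximation to the restriction of $z+s$ to $W$, and $(z+s)-a=s-r$. Hence
\[
\|a-z^+\|_1\le2\sum_{w\in W}|s_w-r_w|\le16E+\frac12\|a-z\|_1 .
\]
After $L'$ iterations, $\|c-z\|_1\le\sigma_k(c)+32E+2^{-L'}\|c\|_1$. Since $1+32\sqrt{3k}\le57\sqrt k$, this is the stated bound.
\end{proof}

The sample count in Theorem \ref{t2} is optimal up to its logarithmic factor when $k\le N^{d/2}$. Indeed, suppose that a fixed sample set admits such a guarantee. Taking $\eta=0$ and $L\to\infty$ shows that every signal vanishing on the set has $\|c\|_1=O(\sigma_k(c))$. The standard lower bound for $\ell^1$ instance optimality \cite[Chapters 10 and 11]{FR} says that this requires $\Omega(k\log(N^d/k))$ linear measurements. In the stated range this is $\Omega(dk\log N)$.

\section{CONCLUSION}

Sublinear runtime and a guarantee for all signals can be obtained together at only a polylogarithmic cost in the number of Fourier samples. On an arbitrary grid this holds with the $\ell^2/\ell^1$ guarantee. In the continuous setting, with the $\ell^1/\ell^1$ guarantee, the sample count is nearly linear in the dimension as well as in the sparsity. No configuration of frequencies has to be excluded.

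Three questions remain. We do not know whether the runtime can be made nearly linear in $k$ with the same number of samples, or whether the sample sets can be made explicit. We also do not know whether $dk\log^{O(1)}(kdN)$ samples allow the $\ell^2/\ell^1$ guarantee in sublinear time.

\end{document}
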